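# Which Convex Losses Force Double Descent? An Analytic Study of Gaussian Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kini and Thrampoulidis compared the double-descent (DD) curves of the square and logistic losses. We treat every convex loss that is bounded below and classification-calibrated, in the logistic and Gaussian-mixture models with proportional dimensions. Below the interpolation threshold we allow any feature covariance. Above it we take isotropic features and the minimum-norm interpolator, or the max-margin classifier for nonincreasing losses.

One number, the ratio $\omega\in[0,1]$ of the smallest to the largest minimizer of the loss, fixes the location of the threshold, the test error there, and the sides on which the risk curve is vertical. For nonincreasing losses ($\omega=0$) and losses with one minimizer ($\omega=1$), the error rises into the threshold with unbounded slope under every Lipschitz feature selection rule. All losses with one minimizer share the cusp of the square loss. Losses with a flat valley ($0<\omega<1$) need not have a peak. In particular, for Gaussian mixtures with the linear selection rule and sufficiently high SNR, an explicit smooth convex loss has a strictly decreasing risk curve through its interpolation threshold.

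## 1 Introduction

### 1.1 Motivation

The test error of an unregularized learner often peaks at the model size where the training loss first vanishes [3, 4]. Kini and Thrampoulidis [1] showed that in linear classification this peak depends on the loss. The square loss produces a spike to chance level when the model size equals the sample size. The logistic loss produces a milder peak at the earlier point where the data become separable [2].

Two examples do not tell us which property of the loss is responsible. Where can the threshold lie? Must the error increase as the threshold is approached? Can a change of loss remove DD altogether? Sharp asymptotic formulae do not answer these questions directly, since they are implicit equations, usually solved numerically one loss at a time. We answer them by analyzing the equations for all convex losses together.

### 1.2 Contributions

Our results concern the Gaussian models of Section 2 and *admissible* losses, meaning convex, bounded below and calibrated. Statements below the threshold hold for any covariance. Statements above it assume isotropic features and the minimum-norm or max-margin rule of Section 2.4.

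1. We locate the interpolation threshold of every admissible loss. It depends on the loss only through $\omega$, and it sweeps the whole interval between the separability threshold and $1$ (Proposition 1).

2. We classify the singularity of the risk at the threshold (Theorem 3). Write $\delta$ for the distance to the threshold and $\Delta$ for the amount by which the error is below its threshold value. Then:

| Minimizers of the loss | Examples | $\Delta$ below | $\Delta$ above |
|---|---|---|---|
| none, or a half-line ($\omega=0$) | logistic, hinge | $\limsup\Delta/\delta=\infty$ | $O(\delta)$ |
| bounded interval ($0<\omega<1$) | $\mathrm{dist}(t,[a,b])^2$ | $O(\delta)$ | $\asymp\sqrt\delta$ |
| one point ($\omega=1$) | square, absolute | $\asymp\sqrt\delta$ | $\asymp\sqrt\delta$ |

3. We deduce that an ascent into the threshold occurs for every Lipschitz feature selection rule exactly when $\omega\in\{0,1\}$. A descent out of it occurs for every such rule exactly when $\omega>0$ (Corollary 4).

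4. We show that the loss alone can remove DD. In the Gaussian-mixture model with the linear rule of [1] and sufficiently high SNR, the loss $\mathrm{dist}(t,[a,b])^2$ has a strictly decreasing risk curve. In the same model, every loss with $\omega\in\{0,1\}$ undergoes DD (Theorem 5).

### 1.3 Related works

The closest works are [1, 2, 5], which give asymptotics for the square loss, the logistic loss and the max-margin classifier. The separability threshold is due to Candès and Sur [6]; see [2] for the present models. Equations for general convex losses appear in [8, 9], following [7] for logistic regression. Koriyama and Bellec [10] proved their solvability for regular losses through a convex program in a Hilbert space, a device that we borrow. Thus Proposition 2 is essentially known for regular losses. We prove it with the convex Gaussian min-max theorem (CGMT) [18] because we need kinks, flat pieces and arbitrary growth.

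Statistical physics analyses of the peak and of the role of the loss include [11, 12, 21]. Losses with a flat valley are studied for regression in [13]. DD can be mitigated by tuned ridge regularization [14], and different losses give nearly the same classifier when the dimension far exceeds the sample size [15]. To our knowledge, the classification in Theorem 3 and the example in Theorem 5(b) are new.

## 2 Learning model

### 2.1 Two data models

Let $\mathbf x\in\mathbb R^d$, $y\in\{\pm1\}$, $\Sigma\succ0$ and $f(t)=(1+e^{-t})^{-1}$.

**Logistic model.** Here $\mathbf x\sim\mathcal N(0,\Sigma)$ and $\mathbb P(y=1\mid\mathbf x)=\varepsilon+(1-2\varepsilon)f(\mathbf x^T\boldsymbol\eta_0)$. The flip probability $\varepsilon\in[0,\frac12)$ and the strength $r^2=\boldsymbol\eta_0^T\Sigma\boldsymbol\eta_0$ are fixed.

**Gaussian-mixture (GM) model.** Here $\mathbf x\mid y\sim\mathcal N(y\boldsymbol\eta_0,\Sigma)$.

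The models of [1] have $\Sigma=I$ and $\varepsilon=0$.

### 2.2 Training data

The learner sees $n$ independent pairs $(\mathbf w_i,y_i)$, where $\mathbf w_i$ consists of the first $p$ coordinates of $\mathbf x_i$. Let $\Sigma_p$ and $\boldsymbol\beta_0$ be the corresponding parts of $\Sigma$ and $\boldsymbol\eta_0$. The visible signal strength is $s^2=\operatorname{Var}\mathbb E[\mathbf x^T\boldsymbol\eta_0\mid\mathbf w]$ in the logistic model and $s^2=\boldsymbol\beta_0^T\Sigma_p^{-1}\boldsymbol\beta_0$ in the GM model.

After a rotation, $y\Sigma_p^{-1/2}\mathbf w$ has $p-1$ standard normal coordinates and an independent first coordinate
$$S=sU+\sigma N. \tag{1}$$
Here $N\sim\mathcal N(0,1)$ is independent of $U$. In the GM model $U=\sigma=1$. In the logistic model $U=y\mathbf x^T\boldsymbol\eta_0/r^2$ and $\sigma^2=1-s^2/r^2$.

### 2.3 Classification algorithm

The learner minimizes
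$$\widehat{\mathcal R}(\boldsymbol\beta)=\frac1n\sum_{i=1}^n\ell(y_i\mathbf w_i^T\boldsymbol\beta)$$
and predicts $\operatorname{sign}(\mathbf w^T\boldsymbol\beta)$. We call $\ell:\mathbb R\to\mathbb R$ **admissible** if it is convex, bounded below, and differentiable at $0$ with $\ell'(0)<0$. For convex losses the last condition is classification calibration. We normalize $\inf\ell=0$.

The set of minimizers of $\ell$ is empty or an interval $[a,b]$ with $0<a\le b\le\infty$. Put $\omega=a/b$, and $\omega=0$ if there is no minimizer. Thus $\omega=0$ exactly when $\ell$ is nonincreasing.

In the whitened coordinates write $\boldsymbol\beta=(\mu,\mathbf b)$, $\alpha=\|\mathbf b\|$ and $m=\mu/\alpha$. With an independent $H\sim\mathcal N(0,1)$, the test error is
$$\mathcal E(m,s)=\mathbb P(mS+H<0).$$

### 2.4 Optimization regimes

When $\inf\widehat{\mathcal R}>0$, our results apply to every minimizer, and hence to any method that converges to one.

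When $\inf\widehat{\mathcal R}=0$, a selection rule is needed. We take the minimizer of smallest Euclidean norm if $\omega>0$, and the max-margin classifier if $\omega=0$. Whenever $\ell$ attains its infimum, this is the limit of vanishing ridge regularization. It is also the limit of convergent gradient descent (GD) from the origin when $\omega=1$, and the limiting direction of GD for the logistic loss [16]. For other losses GD may select a different interpolator (see [17]), about which we make no claim.

## 3 Sharp asymptotics

### 3.1 Asymptotic setting

Let $n,p\to\infty$ with $p/n\to\kappa>0$, and let the visible signal strength converge to $s>0$. This limit is always taken first. We abbreviate "with probability tending to one" to w.h.p. For a random variable, $\|\cdot\|$ is the $L^2$ norm. We write $t_\pm=\max(\pm t,0)$, and $Q$ for the Gaussian tail function. All proofs are in the appendices.

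### 3.2 Phase transitions

Define
$$F(m)=\mathbb E(mS+H)_-^2\quad(\omega=0),\qquad F(m,c)=\mathbb E\,\mathrm{dist}\big(mS+H,[\omega c,c]\big)^2\quad(\omega>0,\ c\ge0).$$
Let $\kappa_\omega(s)=\min F$. Denote the minimizer by $m_*$ or $(m_*,c_*)$, and put $R^*_\omega(s)=\mathcal E(m_*,s)$.

**Proposition 1 (Interpolation threshold).**

*(a) The minimizer is unique, and $\kappa_\omega$ and $R_\omega^*$ are $C^1$ in $s$, with $\kappa_\omega'(s)=-2m_*^2\kappa_\omega(s)/s$. If $\omega<1$ then $m_*>0$. The map $\omega\mapsto\kappa_\omega(s)$ is continuous and strictly increasing on $[0,1]$, with $\kappa_1=1$ and $R_1^*=\frac12$.*

*(b) Let $\ell$ be admissible and $\Sigma$ arbitrary. If $\kappa>\kappa_\omega(s)$, then $\inf\widehat{\mathcal R}=0$ w.h.p. If $\kappa<\kappa_\omega(s)$, then $\inf\widehat{\mathcal R}$ converges in probability to a positive constant.*

### 3.3 High-dimensional asymptotics

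**Proposition 2 (Limiting error).** *Let $\ell$ be admissible.*

*(a) Let $\kappa<\kappa_\omega(s)$ and let $\Sigma$ be arbitrary. The program*
$$\min_{\mu\in\mathbb R,\ \alpha\ge0,\ X\in L^2}\ \mathbb E\,\ell(X)\quad\text{subject to}\quad\|X-\mu S-\alpha H\|\le\sqrt\kappa\,\alpha \tag{2}$$
*has a unique solution. It has $\alpha>0$, and $(\mu,\alpha)$ is continuous in $(\kappa,s)$. W.h.p. $\widehat{\mathcal R}$ has minimizers, and their test errors converge in probability, uniformly, to $\mathcal E(\mu/\alpha,s)$.*

*(b) Let $\kappa>\kappa_\omega(s)$ and $\Sigma=I$, and take $[a,b]=[1,\infty)$ if $\omega=0$. Let $(\mu,\alpha)$ be the point closest to the origin in the convex set*
$$\big\{(\mu,\alpha):\ \|\mathrm{dist}(\mu S+\alpha H,[a,b])\|\le\sqrt\kappa\,\alpha\big\}. \tag{3}$$
*The test error of the selected classifier converges in probability to $\mathcal E(\mu/\alpha,s)$.*

Write $R_\ell(\kappa,s)$ for the limiting error, and set
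$$\delta=|\kappa-\kappa_\omega(s)|,\qquad\Delta=R^*_\omega(s)-R_\ell(\kappa,s).$$

**Theorem 3 (Shape at the threshold).** *Fix either data model, an admissible loss and $s_0>0$. Let $(\kappa,s)\to(\kappa_\omega(s_0),s_0)$ along a continuous path that stays either below the threshold (with any $\Sigma$) or above it (with $\Sigma=I$ and the rule of Section 2.4).*

*(i) Let $\omega=0$. Below the threshold, $\Delta=O(\sqrt\delta)$ and $\limsup\Delta/\delta=+\infty$. If also $\ell(t)=o((\log t)^{-1/2})$ as $t\to\infty$, then $\Delta/\delta\to+\infty$. Above the threshold, $\Delta=O(\delta)$.*

*(ii) Let $0<\omega<1$. Below the threshold, $\Delta=O(\delta)$. Above it, $\Delta/\sqrt\delta$ converges to a positive constant.*

*(iii) Let $\omega=1$. On both sides, with $S$ taken at $s_0$,*
$$\frac{\Delta}{\sqrt\delta}\to\frac{(\mathbb ES)^2}{\sqrt{2\pi\,\mathbb ES^2\,\operatorname{Var}S}}.$$

*Except for the divergence in (i), these estimates are uniform over losses with the same $\omega$.*

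*Remark 1 (Label smoothing).* Any amount of label smoothing gives the logistic loss a unique minimizer. Its threshold then jumps to $\kappa=1$, where it has the chance-level cusp of the square loss, with the same leading constant.

## 4 Risk curves and discussion

### 4.1 Feature selection models

A **rule** is a positive, nondecreasing, locally Lipschitz function $s(\kappa)$ on $(0,\zeta]$, with $\zeta>1$ and $s(0+)=0$ (and $s\le r$ in the logistic model). This includes the polynomial rule of [1] and its **linear rule** $s^2=\lambda\kappa$, where $\lambda=r^2/\zeta$ measures the SNR.

By Proposition 1, the equation $\kappa=\kappa_\omega(s(\kappa))$ has a unique root $\kappa_\star$. As $\omega$ ranges over $[0,1]$, this root takes every value between the separability threshold and $1$. The risk curve is $R(\kappa)=R_\ell(\kappa,s(\kappa))$, extended by continuity to $R(\kappa_\star)=R_\omega^*(s(\kappa_\star))$.

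### 4.2 Risk curves

As before, statements about $\kappa>\kappa_\star$ assume $\Sigma=I$ and the selection of Section 2.4.

**Corollary 4 (What the loss forces).** *Let $\ell$ be admissible. In both models and for every rule, $R(0+)=\frac12$ and the following hold.*

*(a) If $\omega\in\{0,1\}$, then $\displaystyle\limsup_{\kappa\uparrow\kappa_\star}\frac{R(\kappa_\star)-R(\kappa)}{\kappa_\star-\kappa}=+\infty$.*

*(b) If $\omega>0$, then $\displaystyle\lim_{\kappa\downarrow\kappa_\star}\frac{R(\kappa_\star)-R(\kappa)}{\kappa-\kappa_\star}=+\infty$.*

*Both conditions on $\omega$ are necessary, already in the GM model. If $0<\omega<1$, there is a rule with $R>R(\kappa_\star)$ immediately to the left of $\kappa_\star$. If $\omega=0$, there is a rule with $R>R(\kappa_\star)$ to its right.*

**Theorem 5 (A convex loss without DD).** *Consider the GM model with $\Sigma=I$ and the linear rule $s^2=\lambda\kappa$.*

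*(a) For every admissible loss and every $\lambda>0$, $R$ is strictly decreasing on $[\kappa_\star,\zeta]$. Hence every loss with $\omega\in\{0,1\}$ has a descent, then an ascent, then a second descent.*

*(b) Let $\ell(t)=\mathrm{dist}(t,[a,b])^2$ with $0<a<b<\infty$. There is $\lambda_0(\omega)$ such that, for all $\lambda\ge\lambda_0$, $R$ is strictly decreasing on all of $(0,\zeta]$. Moreover, for every $\lambda$ and $\kappa<\kappa_\star$, we have $R(\kappa)=Q(\theta)$ with $\theta>0$ and $\theta^2\ge s^2-8/(1-\omega)^2$.*

The last bound shows that the classifier remains accurate while its peak is removed: the Bayes error with the visible features is $Q(s)$.

### 4.3 Discussion on double descent

**The two sides of the peak.** By Corollary 4, the threshold is a local maximum of the risk for all rules in both models if and only if the loss has a unique minimizer. A nonincreasing loss guarantees only the ascent, and a flat valley guarantees only the descent.

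**More data can hurt.** Fix $p$ and $s$, so that adding samples decreases $\kappa$. By Theorem 3, the error is then non-monotone just above the threshold for every loss with $\omega>0$. This extends the observation made in [1] for the square loss.

**More signal can hurt.** Let $\omega=0$, fix $\kappa=\kappa_0(s_0)$, and let $s\uparrow s_0$. Then $\delta\asymp s_0-s$, while $R_0^*$ is Lipschitz. By Theorem 3(i), the error takes values below $R_0^*(s_0)$ and converges to $R_0^*(s_0)$. So for every nonincreasing admissible loss, including the logistic loss, raising the SNR at fixed dimensions can raise the test error.

## 5 Future work

Above the threshold, it remains to analyze the interpolator that GD selects for a loss with a flat piece, and to treat correlated features. We have not found the smallest $\lambda_0$ in Theorem 5(b), nor decided whether some admissible loss removes DD under the linear rule at low SNR. In multi-class problems the minimizers form a convex set in higher dimension, and it would be interesting to find what replaces $\omega$.

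## Appendix A. Preliminaries

Let $\varphi$ be the standard normal density, and let $Z\sim\mathcal N(0,1)$ be independent of everything else. The density of $S$ is proportional to $\varphi f_s$, where
$$f_s(x)=e^{sx}\ \ \text{(GM)},\qquad f_s(x)=\varepsilon+(1-2\varepsilon)\,\mathbb Ef\big(sx+\sqrt{r^2-s^2}\,Z\big)\ \ \text{(logistic)}.$$
In both cases $g=(\log f_s)'$ takes values in $(0,s]$. Hence $\mathbb ES>0$ and $\partial_m\mathcal E=-\mathbb E[S\varphi(mS)]<0$.

Let $V=mS+H$ have density $p_V$, and put $\chi(v)=\mathbb E[g(S)\mid V=v]\in(0,s]$. For Lipschitz $u$, integration by parts gives
$$\mathbb E[u(V)(S-g(S))]=m\,\mathbb Eu'(V)=m\,\mathbb E[u(V)H]. \tag{4}$$
Thus $\mathbb E[S-mH\mid V]=\chi(V)$, and so
$$\mathbb E[S\mid V=v]=\frac{mv+\chi(v)}{1+m^2},\qquad\frac{p_V'(v)}{p_V(v)}=-\mathbb E[H\mid V=v]=\frac{m\chi(v)-v}{1+m^2}. \tag{5}$$
Uniformly for bounded $(m,s)$, the density $p_V$ has Gaussian tails and is bounded below on compact intervals. Also $p_V'/p_V\ge k_B$ on $(-\infty,-B]$, where $k_B\to\infty$ as $B\to\infty$. Integrating $\psi^2p_V'$ by parts gives, for Lipschitz $\psi$,
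$$k_B\,\mathbb E[\psi^2;V<-B]\le\psi(-B)^2p_V(-B)+2\,\mathbb E[|\psi\psi'|;V<-B]. \tag{6}$$
The analogous inequality holds on the right tail.

**Lemma 6.** *For $m>0$, the function $x\mapsto x/\chi(-x)$ is nondecreasing on $(0,\infty)$.*

*Proof.* In the GM model $\chi=s$. In the logistic model, $p_V$ is the $\mathcal N(0,1+m^2)$ density times
$$\bar f(v)=2\varepsilon+2(1-2\varepsilon)\,\mathbb Ef(kv+k'Z)$$
for some $k>0$ and $k'$. By (5), $\chi$ is a positive multiple of $(\log\bar f)'$.

The logistic distribution is a scale mixture of centered normals [19]. Craig's formula [20] states that $Q(x)=\frac1\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2t)}dt$ for $x\ge0$. Together they give $\bar f(-x)=\int e^{-tx^2}\nu(dt)$ for a positive measure $\nu$ on $[0,\infty)$. So $\chi(-x)/x$ is proportional to the mean of $t$ under the normalized measure $e^{-tx^2}\nu(dt)$. This mean is nonincreasing in $x$. ∎

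**Proof of Proposition 1(a).** Since $S$ has full support, $F$ is coercive, locally uniformly in $s$ and in $\omega\in(0,1]$. For $\omega=0$ we have $F''=2\mathbb E[S^2;V<0]>0$. For $\omega>0$,
$$\nabla^2F=2\,\mathbb E\big[(S,-\omega)^{\otimes2};V<\omega c\big]+2\,\mathbb E\big[(S,-1)^{\otimes2};V>c\big]\succ0. \tag{7}$$
So the minimizer is unique.

For $\omega=1$, $F=1+\mathbb E(mS-c)^2$, which gives $m_*=c_*=0$. For $0<\omega<1$, we have $F(m,0)\ge F(0,0)=1$ and $\partial_cF(0,0)<0$. Hence $c_*>0$ and $\kappa_\omega<1$.

Let $\Pi_*$ be the projection onto $I_*=[\omega c_*,c_*]$, or onto $I_*=[0,\infty)$ if $\omega=0$. For $\omega<1$, the $m$-derivative of $F$ at $m=0$, $c=c_*$ is $-2\,\mathbb ES\,\mathbb E\Pi_*(H)<0$. Thus $m_*>0$.

Put $V_*=m_*S+H$, $T_*=\Pi_*(V_*)$ and $u_*=T_*-V_*$. Stationarity gives $\mathbb E[u_*S]=0$ and $\mathbb E[u_*T_*]=0$; the latter is trivial for $\omega\in\{0,1\}$. Therefore
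$$\mathbb Eu_*^2=-\mathbb E[u_*H]=\mathbb P(V_*\notin I_*)=\kappa_\omega. \tag{8}$$

By (1), $V$ has the law of $msU+\sqrt{1+m^2\sigma^2}\,Z$. So $F$ is smooth in all its arguments, and the implicit function theorem gives the $C^1$ claims. With $ms$ held fixed, the variance $1+m^2\sigma^2$ has $s$-derivative $-2m^2/s$. The derivative of $F$ in this variance is $\mathbb P(V_*\notin I_*)$. This gives the formula for $\kappa_\omega'$.

Decreasing $\omega$ enlarges $[\omega c_*,c_*]$, which gives strict monotonicity. Continuity on $(0,1]$ follows from coercivity. Continuity at $0$ follows by testing with $c=\omega^{-1/2}$. ∎

## Appendix B. Proofs of Propositions 1(b) and 2

### B.1 The limiting program

Let $\kappa<\kappa_\omega(s)$.

*Existence.* A bound on $\mathbb E\ell(X)$ bounds $\mathbb EX_-$ if $\omega=0$, and $\mathbb E|X|$ if $\omega>0$. Suppose $(\mu,\alpha)$ is unbounded on a sublevel set of (2). Normalize it and apply Fatou's lemma. We obtain a unit vector $(\bar\mu,\bar\alpha)$ with $\|(\bar\mu S+\bar\alpha H)_-\|\le\sqrt\kappa\,\bar\alpha$ if $\omega=0$, or $\|\bar\mu S+\bar\alpha H\|\le\sqrt\kappa\,\bar\alpha$ if $\omega>0$. Both contradict $\kappa<\kappa_\omega\le1$.

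The sublevel sets are therefore bounded, closed and convex, and a minimizer exists. The optimal value $L^\circ$ is positive, because $X\in[a,b]$ would imply $\kappa\ge\kappa_\omega$.

*Positivity of $\alpha$.* Suppose $(\mu,0,\mu S)$ is optimal. Let $E=\{|S|,|H|\le B\}$ and
$$X_\alpha=\mu S+\alpha\mathbf 1_E\big(H-\sqrt{\kappa/2}\,\operatorname{sign}\ell'(\mu S)\big).$$
The derivative exists almost surely, also when $\mu=0$. For large $B$ the triple $(\mu,\alpha,X_\alpha)$ is feasible. The right derivative of $\mathbb E\ell(X_\alpha)$ at $0$ is $-\sqrt{\kappa/2}\,\mathbb E[|\ell'(\mu S)|;E]<0$, a contradiction.

*Optimality conditions.* A bounded truncation of $\mu S+\alpha H$ is strictly feasible, so there is a Lagrange multiplier. It is positive because $L^\circ>0$. Hence the constraint is tight at every minimizer.

Write $X=\alpha T$ and $u=T-V$, where $V=mS+H$. Stationarity in $X$, $\mu$ and $\alpha$ gives, for some $\tau>0$,
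$$u\in-\tau\,\partial\ell(\alpha T),\qquad\mathbb E[uS]=0,\qquad\mathbb Eu^2=-\mathbb E[uH]=\kappa. \tag{9}$$
The first relation makes $T$ a proximal map of $V$. So $T=T(V)$ is nondecreasing and onto $\mathbb R$, $u=u(V)$ is nonincreasing, and both are $1$-Lipschitz. Moreover, $u(v)=0$ exactly when $\alpha v$ minimizes $\ell$. From (9) and (4),
$$\mathbb E[uT]=0,\qquad m=\mathbb E[u\,g(S)]/\kappa. \tag{10}$$

*Uniqueness.* The constraint is tight at the midpoint of two minimizers, so they have the same random variable $u$. By (10) they have the same $m$, and hence the same $T$. If their values of $\alpha$ satisfy $\alpha_1<\alpha_2$, then $\ell$ is affine between $\alpha_1T$ and $\alpha_2T$ almost surely. Since $T$ has full support, $\ell$ is affine on $(0,\infty)$. This is impossible for an admissible loss.

*Continuity.* For $Y\in L^2$, the function $t\mapsto\inf\{\mathbb E\ell(X):\|X-Y\|\le t\}$ is finite and convex on $(0,\infty)$, hence continuous. A perturbation of $Y$ can be absorbed into $t$. By (1), the value of (2) at fixed $(\mu,\alpha)$ is therefore jointly continuous in $(\mu,\alpha,\kappa,s)$ for $\alpha>0$. It is convex in $(\mu,\alpha)$ with a unique minimizer, so this minimizer is continuous.

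### B.2 Transfer to finite samples

We use the CGMT [18, Theorem 3]. Let $\mathbf G,\mathbf g,\mathbf h$ have independent standard normal entries, let $\mathcal B,\mathcal U$ be compact, and let $\psi$ be continuous. Define
$$\Phi=\min_{\mathbf b\in\mathcal B}\max_{\mathbf u\in\mathcal U}\ \mathbf u^T\mathbf G\mathbf b+\psi(\mathbf b,\mathbf u),\qquad\phi=\min_{\mathbf b\in\mathcal B}\max_{\mathbf u\in\mathcal U}\ \|\mathbf b\|\mathbf h^T\mathbf u+\|\mathbf u\|\mathbf g^T\mathbf b+\psi(\mathbf b,\mathbf u).$$
Then $\mathbb P(\Phi<t)\le2\mathbb P(\phi\le t)$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi>t)\le2\mathbb P(\phi\ge t)$.

Take $\mathcal U$ to be the unit ball and $-\psi$ the support function of a compact convex set $\mathcal X$. Letting $t\downarrow0$ gives
$$\mathbb P(\mathbf G\mathcal B\cap\mathcal X\ne\emptyset)\le2\,\mathbb P\big(\exists\,\mathbf b\in\mathcal B:\ \mathrm{dist}(\|\mathbf b\|\mathbf h,\mathcal X)\le\|\mathbf b\|\|\mathbf g\|\big). \tag{11}$$
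When $\mathcal B$ is the ball of radius $\alpha$, it also gives
$$\mathbb P(\mathbf G\mathcal B\cap\mathcal X=\emptyset)\le2\,\mathbb P\big(\mathrm{dist}(\alpha\mathbf h,\mathcal X)>\alpha\|\mathbf g\|\big). \tag{12}$$
Both extend to closed convex $\mathcal X$ by exhaustion.

The vector of training margins is $\mu\mathbf S+\mathbf G\mathbf b$, where $\mathbf S$ holds $n$ independent copies of $S$. Fix a level $L>0$, or $L=0$ if $\ell$ attains its infimum. With $Y=\mu S+\alpha H$, set
$$\mathcal T_L=\Big\{\mathbf t:\ \tfrac1n\textstyle\sum_i\ell(t_i)\le L\Big\},\qquad D_L(\mu,\alpha)=\min\{\|X-Y\|:\ \mathbb E\ell(X)\le L\}.$$
Then $n^{-1/2}\,\mathrm{dist}(\mu\mathbf S+\alpha\mathbf h,\mathcal T_L)\to D_L(\mu,\alpha)$ in probability. For $L=0$ this is the law of large numbers. For $L>0$, the lower bound follows from the duality formula
$$D_L^2=\sup_{\tau\ge0}\ \mathbb E\min_t\big[(t-Y)^2+\tau(\ell(t)-L)\big]$$
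and weak duality for the sample. For the upper bound, note that the optimal $X$ is a continuous function of $Y$. Mix it slightly with a constant of loss less than $L$, truncate it, and apply it coordinatewise. All averages involved are of continuous functions of at most quadratic growth, so convergence of the signal strength suffices.

Now condition on $\mathbf S$. We obtain two statements.

* **Exclusion.** If $D_L>\sqrt\kappa\,\alpha$ on a compact set of pairs $(\mu,\alpha)$, then w.h.p. no $\boldsymbol\beta$ with coordinates in that set has $\widehat{\mathcal R}\le L$. Indeed, the normalized distance is Lipschitz in $(\mu,\alpha)$, so we may cover the set by finitely many small rectangles. On each, apply (11) with a spherical shell $\mathcal B$ and $\mathcal X=\mathcal T_L-[\mu_1,\mu_2]\mathbf S$.
* **Attainment.** If $D_L(\mu,\alpha)<\sqrt\kappa\,\alpha$, then w.h.p. some $(\mu,\mathbf b)$ with $\|\mathbf b\|\le\alpha$ has $\widehat{\mathcal R}\le L$. This is (12).

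Let $\kappa<\kappa_\omega$. As $L\downarrow L^\circ$, the compact sets $\{D_L\le\sqrt\kappa\alpha\}$ shrink to the optimal pair. For $L>L^\circ$, attainment applies at this pair: mix the optimal $X$ with a strictly feasible truncation. Apply exclusion to a large ball with a small neighborhood of the pair removed. The convex set $\{\widehat{\mathcal R}\le L\}$ is connected, so w.h.p. it is nonempty and its coordinates lie in that neighborhood. This proves Proposition 2(a). Exclusion with $L<L^\circ$ then gives $\inf\widehat{\mathcal R}\to L^\circ$.

Let $\kappa>\kappa_\omega$. By the definition of $\kappa_\omega$, the inequality in (3) is strict somewhere. Attainment at level $0$, applied to the hinge loss when $\omega=0$, gives $\inf\widehat{\mathcal R}=0$ w.h.p. By convexity, strictly feasible points approach the point of (3) closest to the origin. Attainment therefore bounds the norm of the selected interpolator by that point's norm plus $o(1)$. Exclusion forces its coordinates to converge to that point, which has $\alpha>0$ because $S$ has full support. ∎

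## Appendix C. Proof of Theorem 3

Since $\partial_m\mathcal E<0$, it suffices to estimate $m-m_*$. Here $m_*$, $c_*$ and $u_*$ are evaluated at the current $s$. Constants $C$ are uniform near $s_0$, and they depend on $\ell$ beyond $\omega$ only in C.2.

### C.1 An identity valid for every loss

Below the threshold, (9) gives $\mathbb E[uV_*]=-\kappa$. Since $V_*=T_*-u_*$, this says $\mathbb E[uu_*]=\kappa+\mathbb E[uT_*]$. With (8),
$$\|u-u_*\|^2+2\,\mathbb E[uT_*]=\delta. \tag{13}$$

We claim that $\mathbb E[uT_*]\ge0$. For $\omega=0$ both factors are nonnegative, and for $\omega=1$ we have $T_*=0$.

For $0<\omega<1$, let $c=b/\alpha$, let $\Pi$ be the projection onto $[\omega c,c]$, and put $\xi=T-\Pi$. To the left of the interval, $u>0\ge\xi$. To its right, $u<0\le\xi$. Both vanish on the interval. So $\mathbb E[uT]=0$ gives
$$c\,(\omega\mathbb Eu_+-\mathbb Eu_-)=\mathbb E[u\Pi]=\mathbb E|u\xi|.$$
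Because $T_*\in[\omega c_*,c_*]$, we conclude that
$$\mathbb E[uT_*]\ge(c_*/c)\,\mathbb E|u\xi|\ge0. \tag{14}$$

Hence $\|u-u_*\|\le\sqrt\delta$ in all cases. By (4) and (8), $m_*=\mathbb E[u_*g(S)]/\kappa_\omega$. Comparing with (10),
$$|m-m_*|\le C\sqrt\delta. \tag{15}$$
The functions involved are $1$-Lipschitz and $p_V$ is locally bounded below. It follows that $u(v)-(\Pi_*(v)-v)\to0$ locally uniformly in $v$.

### C.2 Below the threshold, $\omega=0$

Rescale $\ell$ so that $\ell'(0)=-1$. Then $T$ has its only zero at $v=-\tau$.

Put $\xi(v)=u(v)-v_-$. This equals $T$ on $(-\infty,0]$ and $u$ on $[0,\infty)$. So $\xi$ is nondecreasing up to $0$ and nonincreasing afterwards. It is negative exactly on $(-\infty,-\tau)$, and it tends to $0$ locally uniformly. Define
$$A=\mathbb E\xi_+,\qquad\Gamma=\mathbb E\xi^2+2\,\mathbb E[uV_+].$$
Since $uT=\xi(\xi+|V|)$, (10) gives
$$\mathbb E[\xi|V|]=-\mathbb E\xi^2. \tag{16}$$
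Consequently
$$\Gamma=\mathbb E[\xi V]=F(m)-\kappa\ge\delta. \tag{17}$$
We will show that $m-m_*$ is at least of order $A$, while $\Gamma$ is much smaller than $A$.

**Step 1: $F'(m)\ge A/C-C\Gamma$.** By (9), (5) and (17),
$$F'(m)=2\,\mathbb E[\xi S]=\frac{2}{1+m^2}\big(\mathbb E[\xi\chi]+m\Gamma\big).$$
Consider the measure $\chi p_V\,dv$. Let $\rho_{\rm in}$ and $\rho_{\rm out}$ be the averages of $|v|/\chi(v)$ under this measure over $(-\tau,0)$ and $(-\infty,-\tau)$, respectively. By Lemma 6 and Chebyshev's association inequality,
$$\rho_{\rm out}\,\mathbb E[\xi_-\chi]\le\mathbb E[\xi_-|V|],\qquad\mathbb E[\xi_+|V|;V<0]\le\rho_{\rm in}\,\mathbb E[\xi_+\chi].$$
By (16), $\mathbb E[\xi_-|V|]\le\mathbb E[\xi_+|V|;V<0]+\Gamma$. Hence
$$\mathbb E[\xi\chi]\ge(1-\rho_{\rm in}/\rho_{\rm out})\,\mathbb E[\xi_+\chi]-\Gamma/\rho_{\rm out}.$$

The ratio $\rho_{\rm in}/\rho_{\rm out}$ is continuous in $(\tau,m,s)$ and less than $1$. It tends to $0$ as $\tau\to0$ or $\tau\to\infty$, locally uniformly in $(m,s)$. So it is at most $1-1/C$. Also, $\rho_{\rm out}$ is at least the average over $(-\infty,0)$, hence at least $1/C$. Finally, $\xi_+$ is unimodal about $0$, so
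$$A\le C\,\mathbb E[\xi_+;|V|\le1]\le C'\,\mathbb E[\xi_+\chi].$$
This proves Step 1.

**Step 2: $\mathbb E\xi^2=o(A)$.** First, $\mathbb E\xi_+^2\le\xi(0)A=o(A)$. Chebyshev's inequality on each half-line gives $\mathbb E[\xi_+|V|]\le CA$. Both $u$ and $\xi_-$ are nonincreasing, and $\mathbb E[uT]=0$. Therefore
$$\mathbb Eu\;\mathbb E\xi_-\le\mathbb E[u\xi_-]=\mathbb E[\xi_+(\xi_++|V|)]\le CA.$$
As $\mathbb Eu$ is bounded below, $\mathbb E\xi_-\le CA$.

Fix a large $B$. On $[-B,\infty)$ we have $\xi_-\le\xi_-(-B)=o(1)$. On the remaining tail, apply (6) to $\xi_-$, using $\xi_-(-B)\le\mathbb E\xi_-/\mathbb P(V<-B)$. This yields $\mathbb E\xi_-^2\le(o(1)+2/k_B)\,\mathbb E\xi_-$. Now let $B\to\infty$.

**Step 3: $\alpha\to\infty$.** Otherwise $\alpha T(0)$ and $\alpha T(-1)$ tend to $0$ along a subsequence. By (9) and differentiability at $0$, $u(0)/u(-1)\to1$. But $u(0)\to0$ and $u(-1)\to1$.

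**Step 4: the term $\mathbb E[uV_+]$.** Let $h$ be minus the left derivative of $\ell$, and put
$$\Lambda(\alpha)=\int_0^\infty\alpha v\,h(\alpha v)\,e^{-v}\,dv.$$
For $v>0$ we have $T(v)\ge v$, so $u(v)\le\tau h(\alpha v)$. Hence
$$\mathbb E[uV_+]\le C\tau\Lambda(\alpha)/\alpha.$$

Choose $t_0>0$ with $-\partial\ell\ge\frac12$ on $(-\infty,t_0]$, and let $\eta=t_0/\alpha$. At every $v$, either $T(v)>\eta$ or $u(v)\ge\tau/2$. If $\tau\ge4\eta$, this gives $\xi\ge\eta$ on $[-\tau/4,0]$. If $\tau<4\eta$, it gives $\xi\ge\tau/8$ on $[0,\eta/2]$. In both cases
$$A\ge\min(\tau,1)/(C\alpha).$$

Next we bound $\tau$. If $\tau\ge4$, then $uT\ge\eta/2$ on $[-1,-\frac12]$. On $v<-\tau$ we have $u+|T|=|v|$. Thus
$$\eta/C\le\mathbb E[uT_+]=\mathbb E[uT_-]\le\mathbb E[V^2;V<-\tau]\le Ce^{-\tau^2/C},$$
which gives $\tau\le C\sqrt{\log\alpha}$. Combining these bounds with Step 2,
$$\Gamma/A\le o(1)+C\Lambda(\alpha)\sqrt{\log\alpha}. \tag{18}$$

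**Step 5: conclusion.** Suppose $\Lambda(\alpha)\sqrt{\log\alpha}\to0$ along a sequence. Then Step 1, (17) and (18) give $F'(m)/\delta\to\infty$. Since $F'(m_*)=0$ and $0<F''\le2\mathbb ES^2$, we get $(m-m_*)/\delta\to\infty$.

Such a sequence always exists. Because $\ell$ is bounded below, Fubini's theorem gives
$$\int_0^\infty\Lambda(\alpha)\,\frac{d\alpha}\alpha=\int_0^\infty h(t)\,dt=\ell(0)<\infty.$$
So $\Lambda(\alpha_j)\sqrt{\log\alpha_j}\to0$ for some $\alpha_j\to\infty$. Along the path, $\alpha$ is continuous and tends to infinity. It therefore takes the values $\alpha_j$ at points approaching the threshold.

Finally, convexity gives $th(t)\le2\ell(t/2)$. Splitting the integral at $v=\alpha^{-1/2}$,
$$\Lambda(\alpha)\le2\ell(0)\alpha^{-1/2}+2\ell(\sqrt\alpha/2).$$
Under the tail condition in (i), the divergence thus holds along the whole path.

### C.3 Below the threshold, $0<\omega<1$

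Use the notation of (14). The monotone function $u$ vanishes on $[\omega c,c]$ and approaches $\Pi_*(v)-v$ locally uniformly. So $\omega c\ge\omega c_*-o(1)$ and $c\le c_*+o(1)$. Hence $\vartheta:=|m-m_*|+|c-c_*|\to0$.

By (13) and (14), $\mathbb E|u\xi|\le C\delta$. Chebyshev's inequality gives $\mathbb E\xi_\mp\,\mathbb Eu_\pm\le\mathbb E|u\xi|$, and $\mathbb Eu_\pm$ are bounded below. So $\mathbb E|\xi|\le C\delta$. Since $\xi=u-(\Pi-V)$, we also have $\mathbb E\xi^2\le2\delta+C\vartheta^2$. By (9) and (10),
$$\partial_mF(m,c)=2\,\mathbb E[\xi S],\qquad c\,\partial_cF(m,c)=2\,\mathbb E|u\xi|-2\,\mathbb E[\xi\Pi].$$
Using (5) and $|V|\le c+|u|+|\xi|$, we obtain $|\nabla F(m,c)|\le C(\delta+\vartheta^2)$. By (7), $|\nabla F(m,c)|\ge\vartheta/C$. Therefore
$$\vartheta\le C\delta,\qquad|\mathbb Eu-\mathbb Eu_*|\le\mathbb E|\xi|+C\vartheta\le C\delta. \tag{19}$$
In the GM model, (7), $c_*>0$ and $\mathbb E(u_*)_\pm>0$ all persist at $s=0$. So (19) holds there uniformly for $s\in(0,1]$.

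### C.4 Below the threshold, $\omega=1$

Now $\delta=1-\kappa$, and (9) becomes
$$\mathbb E[TS]=m\,\mathbb ES^2,\qquad\mathbb ET'(V)=\delta,\qquad\mathbb ET^2=m^2\,\mathbb ES^2+\delta.$$
Since $T'\ge0$, the oscillation of $T$ on $[-B,B]$ is at most $C_B\delta$. Apply (6) to $T-T(-B)$ and use Cauchy–Schwarz and $T'^2\le T'$. This gives
$$\mathbb E[(T-T(-B))^2;V<-B]\le4\delta/k_B^2,$$
and likewise on the right tail. As $B$ is arbitrary, $\operatorname{Var}T=o(\delta)$.

Let $\bar t=\mathbb ET$. By (15), $m$ and $\bar t$ are $O(\sqrt\delta)$, and
$$\bar t\,\mathbb ES=m\,\mathbb ES^2+o(\sqrt\delta),\qquad\bar t^{\,2}=m^2\,\mathbb ES^2+\delta+o(\delta).$$
Also $T\ge T(0)\ge0$ on $\{V\ge0\}$, so $\bar t\ge-o(\sqrt\delta)$. Solving,
$$m\sim\frac{\mathbb ES}{\sqrt{\mathbb ES^2\operatorname{Var}S}}\,\sqrt\delta. \tag{20}$$
Since $\partial_m\mathcal E(0,s)=-\mathbb ES/\sqrt{2\pi}$, this gives (iii) below the threshold.

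### C.5 Above the threshold

Let $\omega>0$ and $c=b/\alpha$. Proposition 2(b) maximizes $c/\sqrt{1+m^2}$ over $\{F\le\kappa_\omega+\delta\}$. Let $\mathsf A$ be the Hessian (7) at $(m_*,c_*)$. After centering and scaling by $\sqrt\delta$, the feasible set converges to the ellipse $\{x:x^T\mathsf Ax\le2\}$ (to its half $c\ge0$ when $\omega=1$). The gradient of the objective is a positive multiple of $e=(-m_*c_*/(1+m_*^2),\,1)$. Thus
$$(m,c)=(m_*,c_*)+\sqrt{2\delta}\,\frac{\mathsf A^{-1}e}{\sqrt{e^T\mathsf A^{-1}e}}+o(\sqrt\delta).$$

For $\omega=1$ this is again (20). For $0<\omega<1$, the first coordinate of $\mathsf A^{-1}e$ has the sign of
$$\mathsf A_{cc}e_1-\mathsf A_{mc}=\frac2{c_*}\,\mathbb E\Big[T_*\Big(S-\frac{m_*T_*}{1+m_*^2}\Big);V_*\notin I_*\Big]=\frac{2\,\mathbb E[T_*\chi(V_*);V_*\notin I_*]}{c_*(1+m_*^2)}>0.$$
The second equality uses (5) and $\mathbb E[u_*T_*]=0$.

Let $\omega=0$ and $\gamma=1/\alpha$. We maximize $\gamma/\sqrt{1+m^2}$ subject to
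$$\tilde F(m,\gamma):=\mathbb E(\gamma-V)_+^2\le\kappa_0+\delta.$$
Since $\tilde F\ge F(m)+2\gamma\,\mathbb EV_-$, we have $m-m_*\to0$ and $\gamma=O(\delta)$. The Lagrange condition is
$$\partial_m\tilde F=-\frac{\gamma m}{1+m^2}\,\partial_\gamma\tilde F=O(\delta).$$
Hence $F'(m)=O(\delta)$, and so $m-m_*=O(\delta)$. ∎

## Appendix D. Proofs for Section 4

In the GM model, put $\theta=ms/\sqrt{1+m^2}$. Then $V/\sqrt{1+m^2}$ has the law of $\bar V=\theta+Z$, and the error is $Q(\theta)$. For an interval $I$ with projection $\Pi$, let
$$\bar u=\Pi(\bar V)-\bar V,\qquad M_k=\mathbb E[\bar u^k;\bar V\notin I].$$

Above the threshold, put $x=(\mu^2+\alpha^2)^{-1/2}$ and $I=[ax,bx]$. The constraint (3) reads $M_2+\kappa\theta^2/s^2\le\kappa$, and we maximize $x$. At the optimum the constraint is tight and $\theta$ minimizes its left side. So
$$M_1=\kappa\theta/s^2,\qquad M_2=\kappa(1-\theta^2/s^2). \tag{21}$$

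We also use that $t\mapsto\mathbb E(t-Z)_+^2$ is log-concave, as a convolution of log-concave functions. It is strictly so, because its logarithm is analytic and not affine.

### D.1 Proof of Corollary 4

As $s\to0$, the law of $S$ tends to $\mathcal N(0,1)$ in total variation. This gives $R(0+)=\frac12$. By Proposition 1, near $\kappa_\star$ we have $\delta\asymp|\kappa-\kappa_\star|$ and $R_\omega^*(s(\kappa))-R(\kappa_\star)=O(\delta)$. Parts (a) and (b) now follow from Theorem 3.

Let $0<\omega<1$ in the GM model. By (10) and (19), $m=s\,(q(s)+O(\delta))$ uniformly for $s\le1$, where $q=\mathbb Eu_*/\kappa_\omega$. The function $q$ is $C^1$ on $[0,1]$, and $q(0)>0$. Take a rule with $s(\kappa_\star-t)=s_0-t$ for small $t\ge0$, where $\kappa_\star=\kappa_\omega(s_0)$. Then
$$m=(s_0-t)\,(q(s_0)+O(t)),$$
with a constant independent of $s_0$. If $s_0$ is small, both $m$ and $s$ are below their threshold values for small $t>0$. So $\theta$ is smaller and $R$ is larger.

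Let $\omega=0$, and take a rule that is constant on $[\kappa_\star,\zeta]$. With $t=x-\theta$, we have $M_k=\mathbb E(t-Z)_+^k$ for $k=1,2$. By (21),
$$\frac\theta{s^2-\theta^2}=\frac{M_1}{M_2}=\frac12\frac{d}{dt}\log M_2,\qquad\kappa=\frac{s^2M_1}\theta.$$
So $\theta$ strictly decreases in $t$ while $\kappa$ increases. Hence $R$ is strictly increasing beyond $\kappa_\star$. ∎

### D.2 Proof of Theorem 5

**(a)** The constraint is $M_2+\theta^2/\lambda\le\kappa$, so the maximal $x$ strictly increases with $\kappa$. By (21), $\theta=\lambda M_1$. The quantity $M_1$ strictly increases in $x$ and decreases in $\theta$. Hence $\theta$ strictly increases with $\kappa$. The remaining claim is Corollary 4(a).

**(b)** By (a) and continuity at $\kappa_\star$, it suffices to treat $\kappa<\kappa_\star$. For this loss, $u/\sqrt{1+m^2}=\rho\,\bar u$ for some $\rho\in(0,1)$ and some interval $I=[\omega c,c]$. Equations (9) and (10) become
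$$\kappa=\rho M_0,\qquad\rho M_1=\theta/\lambda,\qquad\rho M_2=M_0-\theta M_1. \tag{22}$$
Let $W=\mathbb E[\bar u\,\Pi(\bar V)]$ and $P_k=\mathbb E[\Pi(\bar V)^k;\bar V\notin I]$. Gaussian integration by parts gives $M_0=M_2-W+\theta M_1$. Hence $\rho=1-W/M_2$, which we now regard as a function of $(\theta,c)$.

*Bounds on the region $0\le\rho\le1$.* Let $M_k^-=\mathbb E[\bar u^k;\bar V<\omega c]$. The condition $W\ge0$ says that $\mathbb E(\bar V-c)_+\le\omega M_1^-$. It follows that
$$M_1\ge(1-\omega)M_1^->0,\qquad M_0\le2M_0^-,\qquad M_2\le2M_2^-.$$
In particular $\theta>0$ in (22). Log-concavity gives $M_0^-M_2^-\le2(M_1^-)^2$. The condition $\rho\ge0$ gives $\theta M_1\le M_0$. With $K=8/(1-\omega)^2$, we obtain
$$M_2\le KM_1^2/M_0\le KM_1/\theta\le KM_0/\theta^2. \tag{23}$$
By (22), $s^2-\theta^2=\theta\rho M_2/M_1\le K$. This is the last claim of (b).

*Reduction to one inequality.* Direct differentiation gives $c\,\partial_cM_1=P_1$, $c\,\partial_cM_2=2W$ and $c\,\partial_cW=P_2+W$. Therefore
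$$c\,\partial_c\rho=-\Omega-\rho(1-\rho),\qquad\Omega:=\frac{P_2M_2-W^2}{M_2^2}>0,$$
where positivity follows from Cauchy–Schwarz. So for fixed $\theta$, the set $\{c:0\le\rho\le1\}$ is an interval.

We claim that for large $\lambda$, we have $\partial_c(\rho M_1)<0$ at every point of this interval where $\rho M_1=\theta/\lambda$. Equivalently,
$$\rho\,(P_1-M_1+\rho M_1)<M_1\Omega. \tag{24}$$
Given the claim, $\theta$ determines $c$, and hence $\kappa$. The continuous positive function $\theta(\kappa)$ is then injective, and $\theta(0+)=0$. It is therefore strictly increasing, as required.

*Case 1: $\theta^2>2K/\omega$.* We have $c\ge\mathbb E\Pi(\bar V)=\theta+M_1>\theta$. So $P_2\ge\omega\theta P_1\ge\omega^2\theta^2M_0$. By (23), $P_2/M_2\ge\omega^2\theta^4/K\ge2$. Hence
$$\Omega=\frac{P_2}{M_2}-(1-\rho)^2\ge\frac{P_2}{2M_2}.$$
Using (23) again, $M_1\Omega\ge\omega\theta^2P_1/(2K)>P_1$. This implies (24).

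*Case 2: $\theta^2\le2K/\omega$ and $c$ large.* Up to errors exponentially small in $c^2$,
$$M_1=\omega c-\theta,\qquad M_2=M_1^2+1,\qquad P_k=(\omega c)^k,\qquad W=\omega cM_1.$$
So $M_1\Omega\sim1/(\omega c)$. Since $\rho\le1/M_2$, the left side of (24) is $O(c^{-2})$. Thus (24) holds for $c\ge c_0(\omega)$.

*Case 3: $\theta^2\le2K/\omega$ and $c\le c_0$.* The condition $\mathbb E(\bar V-c)_+\le\omega M_1^-$ fails at $c=0$ for every $\theta\ge0$. So $c$ is bounded away from $0$. On the resulting compact set, $M_1$ and $\Omega$ are bounded below and $P_1$ is bounded above. Then $\rho=\theta/(\lambda M_1)\le C/\lambda$, and (24) holds for $\lambda\ge\lambda_0(\omega)$. ∎

## References

[1] G. Kini and C. Thrampoulidis. Analytic study of double descent in binary classification: The impact of loss. arXiv:2001.11572.

[2] Z. Deng, A. Kammoun and C. Thrampoulidis. A model of double descent for high-dimensional binary linear classification. arXiv:1911.05822.

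[3] M. Belkin, D. Hsu, S. Ma and S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS*, 2019.

[4] P. Nakkiran, G. Kaplun, Y. Bansal, T. Yang, B. Barak and I. Sutskever. Deep double descent. *ICLR*, 2020.

[5] A. Montanari, F. Ruan, Y. Sohn and J. Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544.

[6] E. Candès and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*, 2020.

[7] P. Sur and E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 2019.

[8] H. Taheri, R. Pedarsani and C. Thrampoulidis. Sharp asymptotics and optimal performance for inference in binary models. arXiv:2002.07284.

[9] X. Mai and Z. Liao. High dimensional classification via regularized and unregularized empirical risk minimization. arXiv:1905.13742.

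[10] T. Koriyama and P. Bellec. Phase transitions for the existence of unregularized M-estimators in single index models. 2025.

[11] S. Spigler, M. Geiger, S. d'Ascoli, L. Sagun, G. Biroli and M. Wyart. A jamming transition from under- to over-parametrization affects generalization in deep learning. *J. Phys. A*, 2019.

[12] S. d'Ascoli, M. Gabrié, L. Sagun and G. Biroli. On the interplay between data structure and loss function in classification problems. arXiv:2103.05524.

[13] H. Sifaou, A. Kammoun and M.-S. Alouini. A precise performance analysis of support vector regression. *ICML*, 2021.

[14] P. Nakkiran, P. Venkat, S. Kakade and T. Ma. Optimal regularization can mitigate double descent. *ICLR*, 2021.

[15] K.-W. Lai and V. Muthukumar. General loss functions lead to (approximate) interpolation in high dimensions. arXiv:2303.07475.

[16] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

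[17] Z. Ji, M. Dudík, R. Schapire and M. Telgarsky. Gradient descent follows the regularization path for general losses. *COLT*, 2020.

[18] C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.

[19] L. Stefanski. A normal scale mixture representation of the logistic distribution. *Statist. Probab. Lett.*, 1991.

[20] J. Craig. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *IEEE MILCOM*, 1991.

[21] Universal law of double descent from a single eigenvalue. arXiv:2612.47897.
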